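# The Holographic Loss Can Require Exponentially Many Descent Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The holographic loss compares two sets of $N$ points in the plane through the monic polynomials that vanish on them, and it has no spurious local minima. We show that this guarantee does not yield efficient descent. We count the straight steps needed to reach the target when the loss may not increase along any step, with directions and lengths otherwise arbitrary. For the target-centered loss, with bounded and $\delta$-separated start and target, the worst case is $\delta^{-\Theta(N)}$ for large $N$ and $\delta\le N^{-2}$. The lower bound holds with high probability for a random start in a small disc, paired with a suitable target whose Hessian has condition number close to one. We also treat every target-independent norm on the polynomials. With probability at least $0.99$, a random target in a small, randomly placed disc has a start that needs exponentially many steps, even if the loss may rise by a factor $2^N$.

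## 1 Introduction

A model that predicts a set of points needs a loss that ignores their order. Such a loss has many global minima and is not convex, so it is often judged by whether it has other local minima.

The holographic loss of Anonymous (n.d.) passes this test in the plane. Identify $\mathbb R^2$ with $\mathbb C$ and attach to $Z=(z_1,\dots,z_N)$ the polynomial $P_Z(u)=\prod_j(u-z_j)$. Given distinct evaluation points $U=(u_1,\dots,u_N)$, the loss of a prediction $\hat Z$ is

$$L_U(\hat Z,Z)=\|P_{\hat Z}-P_Z\|_U,\qquad \|Q\|_U^2=\frac1N\sum_{i=1}^N|Q(u_i)|^2. \tag{1}$$

The choice $U=Z$ gives the *target-centered* loss

$$L(\hat Z,Z)^2=\frac1N\sum_{i=1}^N\prod_{j=1}^N|z_i-\hat z_j|^2. \tag{2}$$

Every local minimum of these losses is global (Anonymous, n.d., Proposition 2). The proof moves $P_{\hat Z}$ toward $P_Z$ along a line and follows the roots. But the roots travel on curves, while an optimizer moves in straight steps. *How many straight steps does the descent take?*

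### 1.1 Descent Paths

We allow the optimizer to know the target and to choose its steps freely.

**Definition 1** (Descent path)**.** *A path with $M$ steps is a continuous curve in $\mathbb C^N$ made of $M$ line segments. It is a descent path if the loss is non-increasing along it. It reaches the target if it ends at a permutation of $Z$.*

This covers gradient, Newton and quasi-Newton methods whose line search stops at or before the first local minimum. Our lower bounds only use that the loss stays below a given level along the path. They therefore also cover all non-increasing updates of one point at a time, since the loss is convex in each point. They do not cover steps that jump over a ridge above that level.

For the Hungarian loss (Stewart et al., 2016), one step always suffices: move every point straight to its optimal partner.

### 1.2 Related Work

Anonymous (n.d.) shows that the Hessian of Eq. (2) at a minimum is diagonal, with entries $\frac2N|P_Z'(z_i)|^2$. That work identifies the spread of these entries as a possible difficulty and reports successful matching of about 40 random points. We know of no earlier bound on the number of descent steps for this loss.

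The closest earlier result is due to Jarre (2013), whose measure of complexity we adopt. He shows that descent paths from a particular start need $\Omega(1.618^n)$ segments on Nesterov's Chebyshev–Rosenbrock function in $n$ variables. Allamigeon et al. (2018) count segments in a similar way for interior point methods. Those objectives were built to be hard. Ours is an existing loss, and the bound reaches $N^{\Omega(N)}$ on polynomially separated inputs.

Du et al. (2017) and Shamir (2019) prove exponential lower bounds for gradient descent itself, and Furman et al. (2026) show that benign landscapes can coexist with worst-case hardness. Newton's method for the equation $P_{\hat Z}=P_Z$ is the Weierstrass root finder, which is not generally convergent (Reinke et al., 2023). Our bounds are not tied to an update rule, and they hold even though the minimizer is known.

### 1.3 Scope of This Work

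We prove that random point sets are *rigid*: no straight motion keeps the first third of their moments nearly constant. We then find sublevel sets of the loss that fix these moments to exponential accuracy.

This gives two lower bounds. In the first, the norm is arbitrary but fixed, the target is random, and we choose the start. In the second, the loss is target-centered, the start is random, and we choose the target. In both, the random points lie in a small disc. An upper bound matches the second result up to the constant in the exponent.

The results concern steps taken in the predicted points, and the constants are not optimized. We make no claim about independently drawn starts and targets.

Throughout, $\mathbb D$ is the closed unit disc and $\|\cdot\|$ is the Euclidean norm. A tuple is *$\delta$-separated* if its points have pairwise distances at least $\delta$. The letter $C$ denotes a constant that may change from line to line. It is absolute unless we say otherwise.

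## 2 Rigid Point Sets

Let $p_n(Y)=\sum_jy_j^n$ be the $n$-th complex moment of $Y\in\mathbb C^N$. Along a line,

$$p_n(Y+tV)=\sum_{b=0}^n\binom nb t^b\sum_jy_j^{n-b}v_j^b. \tag{3}$$

The mixed sums on the right decide whether a straight step can preserve moments. Assume $N\ge8$ and set

$$K=\lfloor N/3\rfloor+1,\qquad r(Y,V)=\Big(\sum_jy_j^kv_j^b\Big)_{0\le k\le K,\ 1\le b\le4}. \tag{4}$$

**Definition 2** (Rigidity)**.** *A tuple $Y$ is $\gamma$-rigid if $\|r(Y,V)\|\ge\gamma$ for every $V\in\mathbb C^N$ with $\|V\|=1$.*

A regular polygon centered at zero is not rigid, since dilation preserves its first $N-1$ moments. Random sets are rigid, and they remain so when a fixed polynomial is added to $P_Y$.

**Lemma 1.** *Let $R\ge1$. Let $S$ be a polynomial of degree less than $N$, possibly zero, such that all roots of $P_W+S$ lie in $R\mathbb D$ for every $W\in\mathbb D^N$. Draw $W$ uniformly from $\mathbb D^N$. With probability at least $1-2^{-N}$, the roots of $P_W+S$ are $C^{-N}$-rigid, where $C$ depends only on $R$.*

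Rigidity forces short steps wherever the polynomial is nearly constant along a path.

**Lemma 2.** *Let $Y_0\in(R\mathbb D)^N$ be $C_0^{-N}$-rigid, and let $\hat Z_0=a+\varepsilon Y_0$ with $a\in\mathbb C$ and $0<\varepsilon\le1$. Suppose a path starts at $\hat Z_0$ and reaches distance $\varepsilon$ from it. Suppose also that each of its points $\hat Z$ with $\|\hat Z-\hat Z_0\|\le\varepsilon$ satisfies*

$$\max_{|u-a|\le1}|P_{\hat Z}(u)-P_{\hat Z_0}(u)|\le\tau. \tag{5}$$

*Then the path has at least $C^{-N}(\varepsilon^{K+4}/\tau)^{1/4}$ steps, where $C$ depends only on $R$ and $C_0$.*

Both lemmas, and the propositions below, are proved in Appendix A.

## 3 Descent on the Holographic Loss

### 3.1 Fixed Evaluation Points and Other Norms

For any norm $\nu$ on polynomials of degree less than $N$, let $L_\nu(\hat Z,Z)=\nu(P_{\hat Z}-P_Z)$. This includes Eq. (1) with any evaluation points and any positive weights. The interpolation argument rules out spurious local minima for all these losses. None of them always admits descent in few steps.

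**Proposition 1.** *There are constants $C,\varepsilon_0>0$ such that the following holds for $N\ge8$, $0<\varepsilon\le\varepsilon_0$ and every fixed norm $\nu$. Draw $a$ uniformly from $\mathbb D$, and then draw the target points independently and uniformly from $a+\varepsilon\mathbb D$. With probability at least $0.99$, there is a start $\hat Z_0$ with points in $a+C\varepsilon\mathbb D$ such that:*

- *Under every matching, the mean distance between start and target points is at least $\varepsilon$.*
- *Every path from $\hat Z_0$ on which $L_\nu(\hat Z,Z)\le2^NL_\nu(\hat Z_0,Z)$ needs at least*
$$C^{-N}\varepsilon^{-(N-8)/6} \tag{6}$$
*steps to reach distance $\varepsilon$ from $\hat Z_0$, and hence to reach the target.*

For a small enough constant $\varepsilon$, the bound exceeds $2^N$ for all $N\ge16$.

### 3.2 The Target-Centered Loss

Proposition 1 does not cover Eq. (2), whose norm depends on the target. Here we begin with a start $\hat Z_0$ and define the target by

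$$P_Z=P_{\hat Z_0}-1. \tag{7}$$

For any prediction $\hat Z$, put $Q=P_{\hat Z}-P_{\hat Z_0}$, so that $P_{\hat Z}=1+Q$ on the target. By Newton's identities, $Z$ and $\hat Z_0$ have the same moments of order less than $N$. Thus $Q$ has the same mean on both sets, and expanding the square gives

$$L(\hat Z,Z)^2=1+\|Q\|_Z^2+\frac2N\,\mathrm{Re}\sum_{j=1}^NP_{\hat Z}(\hat z_{0,j}). \tag{8}$$

The initial loss is $1$. While $\hat Z$ and $\hat Z_0$ lie in a small disc, the last term is exponentially small. A descent path must then keep $Q$ exponentially small as well.

**Proposition 2.** *There are constants $C,\varepsilon_0>0$ such that the following holds for $N\ge31$ and $0<\varepsilon\le\varepsilon_0$. Draw the points of $\hat Z_0$ independently and uniformly from $\varepsilon\mathbb D$, and define $Z$ by Eq. (7).*

- *The target is $1/N$-separated and can be matched to the $N$-th roots of unity within distance $C\varepsilon$. The Hessian of $L^2$ at the target has condition number at most $1+C\varepsilon$.*
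- *With probability at least $1-2^{-N}$, every path from $\hat Z_0$ on which $L^2\le1+\varepsilon^N$ needs at least*
$$C^{-N}\varepsilon^{-(N-30)/24} \tag{9}$$
*steps to reach distance $\varepsilon$ from $\hat Z_0$, and hence to reach the target.*

For a small enough constant $\varepsilon$, the bound exceeds $2^N$ for all $N\ge60$. For fixed $N\ge31$ and $\varepsilon\to0$, the condition number tends to one while the number of steps tends to infinity. So the number of steps has no bound in terms of $N$ and the condition number alone.

### 3.3 Points in Higher Dimensions

Eq. (2) also defines a loss for points in $\mathbb R^D$. Place the instance of Proposition 2 in a plane. Projecting the predicted points onto that plane does not increase any distance to a target, and it maps segments to segments. Hence Eq. (9) bounds the number of descent steps needed to reach this target in every dimension $D\ge2$.

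### 3.4 A Matching Upper Bound

In the plane, separation of the points suffices to bound the number of steps.

**Proposition 3.** *Let $N\ge2$ and $0<\delta\le1/N$. Suppose each of $U,Z,\hat Z_0\in(2\mathbb D)^N$ is $\delta$-separated, where $U=Z$ is allowed. Then $L_U$ has a descent path from $\hat Z_0$ to the target with at most $\delta^{-CN}$ steps.*

**Corollary 1.** *Let $N$ be sufficiently large and $0<\delta\le N^{-2}$. Over all $\delta$-separated starts and targets in $(2\mathbb D)^N$, the worst-case number of descent steps needed for the target-centered loss is $\delta^{-\Theta(N)}$. For $\delta=N^{-2}$ it is $N^{\Theta(N)}$.*

*Proof.* Proposition 3 gives the upper bound. For the lower bound, apply Proposition 2 with $\varepsilon=N\delta\le\sqrt\delta$. The start fails to be $\delta$-separated with probability at most $\binom N2N^{-2}<1/2$. So some separated instance needs $C^{-N}\delta^{-(N-30)/48}$ steps. This exceeds $\delta^{-N/50}$ for large $N$. □

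## 4 Conclusion

The holographic loss has no spurious local minima in the plane, yet descent can require exponentially many straight steps. No fixed choice of evaluation points, weights or norm prevents this. For the target-centered loss, it happens even when the Hessian at the minimum is almost a multiple of the identity.

Two questions remain open. Proposition 2 tolerates only an exponentially small rise in the loss, and we do not know whether a superpolynomial bound survives a rise by a constant factor. We also do not know the number of steps needed when start and target are drawn independently.

## References

Xavier Allamigeon, Pascal Benchimol, Stéphane Gaubert, and Michael Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1), 2018.

Anonymous. Holographic and other point set distances for machine learning. Manuscript under double-blind review, n.d.

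Evgeni M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

Simon S. Du, Chi Jin, Jason D. Lee, Michael I. Jordan, Barnabás Póczos, and Aarti Singh. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems*, 2017.

Zach Furman, Stephan Wäldchen, Yangda Bei, and Liam Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. *arXiv:2609.13057*, 2026.

Florian Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28(3), 2013.

Alexander Morgan and Andrew Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 24(2), 1987.

Bernhard Reinke, Dierk Schleicher, and Michael Stoll. The Weierstrass–Durand–Kerner root finder is not generally convergent. *Mathematics of Computation*, 92, 2023.

Ohad Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In *Conference on Learning Theory*, 2019.

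Steve Smale. The fundamental theorem of algebra and complexity theory. *Bulletin of the American Mathematical Society*, 4(1), 1981.

Russell Stewart, Mykhaylo Andriluka, and Andrew Y. Ng. End-to-end people detection in crowded scenes. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2016.

Madhu Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1), 1997.

## A Mathematical Details

We repeatedly use that $\mathbb E|w-\alpha|^{-1}\le2$ for $w$ uniform in $\mathbb D$ and any $\alpha\in\mathbb C$.

### A.1 Proof of Lemma 1

We rely on two classical facts.

**Volume bounds** (Chirka, 1989). Let $A\subset\mathbb C^m$ be an algebraic set of pure dimension $n$, let $B$ be a ball of radius $t$, and put $\omega_n=\pi^n/n!$. Then $\mathrm{vol}_{2n}(A\cap B)\le\deg(A)\,\omega_nt^{2n}$. If the center of $B$ lies in $A$, then also $\mathrm{vol}_{2n}(A\cap B)\ge\omega_nt^{2n}$ (Lelong's inequality).

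**Bézout's bound for two groups of variables** (Morgan & Sommese, 1987). Consider $n_1+n_2$ polynomial equations on $\mathbb C^{n_1}\times\mathbb C^{n_2}$, where the $l$-th has degrees at most $(d_l,d_l')$ in the two groups. The number of isolated solutions is at most the coefficient of $\alpha^{n_1}\beta^{n_2}$ in $\prod_l(d_l\alpha+d_l'\beta)$.

*Proof of Lemma 1.* Constants here may depend on $R$. Let $Y$ be the roots of $P_W+S$. We show that whenever $r(Y,V)$ is small, changing some $w_i$ changes $r$ in a way that no change of $V$ can offset. A volume comparison then shows that this situation is rare.

**Step 1: The roots are well spread.** We claim that, on an event $\mathcal E$ of probability at least $1-2^{-N-1}$,

$$|P_W'(w_i)|\ge C^{-N}\quad\text{and}\quad|P_Y'(y_j)|\ge C^{-N}\qquad\text{for all }i,j. \tag{10}$$

The first bound follows from $\mathbb E|P_W'(w_i)|^{-1}\le2^{N-1}$ and Markov's inequality. If $S=0$, it is also the second.

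If $S\ne0$, put $Q_i=P_W/(u-w_i)$ and condition on all coordinates except $w_i$. Almost surely $Q_i$ and $S$ have no common zero. The $y_j$ are then the solutions of $\phi(u)=w_i$, where $\phi=u+S/Q_i$. They are almost surely simple, and $P_Y'(y_j)=Q_i(y_j)\phi'(y_j)$. A change of variables gives

$$\mathbb E_{w_i}\sum_j\left|\frac{Q_i(y_j)}{P_Y'(y_j)}\right|^2=\frac1\pi\,\mathrm{area}\big(\phi^{-1}(\mathbb D)\big)\le R^2.$$

By Markov's inequality, all these ratios are at most $C^N$ with probability at least $1-2^{-N-2}$. Now divide the Lagrange identity $1=\sum_iQ_i(y_j)/P_W'(w_i)$ by $P_Y'(y_j)$. This proves Eq. (10).

We record two consequences on $\mathcal E$. First, the Lagrange basis polynomials of any subset of the $y_j$ have coefficients at most $C^N$, since their denominators are at least $|P_Y'(y_j)|/(2R)^N$ in modulus. Second, $W\mapsto Y$ is locally biholomorphic, with

$$\left|\frac{\partial w_i}{\partial y_j}\right|=\frac{\prod_{m\ne j}|w_i-y_m|}{|P_W'(w_i)|}\le C^N. \tag{11}$$

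**Step 2: A change that $V$ cannot offset.** Regard $r$ locally as a function of $(W,V)$. Let $\theta_i$ be the distance from $\partial r/\partial w_i$ to the complex span of $\partial r/\partial v_1,\dots,\partial r/\partial v_N$. We claim that there is a constant $C_1$ such that, on $\mathcal E$,

$$\tfrac12\le\|V\|\le\tfrac32\ \text{ and }\ \|r(Y,V)\|\le C_1^{-N}\quad\Longrightarrow\quad\sum_i\theta_i^2\ge C^{-N}. \tag{12}$$

Order the pairs $(y_j,v_j)$ so that $|v_1|\ge\dots\ge|v_N|$. Let $q$ be the polynomial of degree $K-1$ with $q(y_1)=1$ and $q(y_2)=\dots=q(y_K)=0$. Then

$$\frac1{2\sqrt N}\le|v_1|\le\Big|\sum_jv_jq(y_j)\Big|+\sum_{j>K}|v_jq(y_j)|\le C^N\big(\|r\|+|v_K|\big).$$

For large enough $C_1$, this gives $|v_j|\ge C^{-N}$ for all $j\le K$.

Next we pass an auxiliary curve through the pairs, as in list decoding (Sudan, 1997). Since $3K>N$, there is a nonzero polynomial

$$h(y,v)=h_0(y)+h_1(y)v+h_2(y)v^2,\qquad\deg h_c<K,$$

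that vanishes at every $(y_m,v_m)$. Scale it so that its largest coefficient has modulus one. Interpolation at $y_1,\dots,y_K$ shows that $|h_c(y_j)|\ge C^{-N}$ for some $c$ and some $j\le K$. Fix this $j$.

The polynomial $s\mapsto h(y_j,sv_j)$ has degree at most two, vanishes at $s=1$, and has a coefficient of modulus at least $C^{-N}$. It is therefore a combination of $1-s$ and $s(1-s)$. Integration against $1$ and $s$ over $[0,1]$ acts on this basis by the invertible matrix

$$\begin{pmatrix}1/2&1/6\\1/6&1/12\end{pmatrix}.$$

So for some $l\in\{0,1\}$,

$$\left|\int_0^{v_j}s^lh(y_j,s)\,ds\right|=|v_j|^{l+1}\left|\int_0^1s^lh(y_j,sv_j)\,ds\right|\ge C^{-N}. \tag{13}$$

Define

$$g(y,v)=(y-y_j)\int_0^vs^lh(y,s)\,ds$$

and regard its coefficients as fixed. It uses only monomials $y^kv^b$ with $k\le K$ and $1\le b\le4$. Hence there is a linear functional $\lambda$ of norm at most $C^N$ such that $\lambda(r(Y',V'))=\sum_mg(y_m',v_m')$ for all $Y',V'$.

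At $(Y,V)$, we have $\lambda(\partial r/\partial v_m)=0$ for all $m$, because $h(y_m,v_m)=0$. On the other hand, $\lambda(\partial r/\partial y_j)$ is the first integral in Eq. (13). The chain rule and Eq. (11) give $|\lambda(\partial r/\partial w_i)|\ge C^{-N}$ for some $i$. This proves Eq. (12).

**Step 3: Comparing volumes.** Let $0<\gamma\le\frac12C_1^{-N}$ and put $F=(V,\,r(Y,V)/\gamma)$. Let $J_0$ be the Hermitian Gram determinant of $\partial F/\partial v_1,\dots,\partial F/\partial v_N$. Let $J_i$ be the Gram determinant with $\partial F/\partial w_i$ added. These are the real volume elements of the maps $V\mapsto F$ and $(w_i,V)\mapsto F$.

Adding a vector multiplies a Gram determinant by its squared distance from the previous span. Thus $J_i\ge J_0\theta_i^2/\gamma^2$. Set

$$I_i(W)=\int_{\|F\|\le2}J_i\,dV,$$

which does not depend on the ordering of the roots.

Suppose $\mathcal E$ holds and $Y$ is not $\gamma$-rigid, as witnessed by a unit vector $V_0$. Consider the ball of radius $1/2$ around $F(Y,V_0)$. On this ball $\|F\|\le2$, and the hypotheses of Eq. (12) hold. Lelong's inequality for the graph $\{F(Y,V):V\in\mathbb C^N\}$ gives

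$$\sum_iI_i(W)\ge C^{-N}\gamma^{-2}\omega_N. \tag{14}$$

For an upper bound, fix all coordinates of $W$ except $w_i$. The algebraic set

$$X=\{(w_i,Y,V)\in\mathbb C^{2N+1}:P_Y=P_W+S\}$$

has pure dimension $N+1$. Components whose image under $F$ has lower dimension contribute no volume. For each other component, multiply the degree of the closure of its image by the generic number of preimages. The sum $\Delta$ of these products is the number of points of $X$ that $F$ sends into a generic affine subspace of codimension $N+1$.

Group the variables as $(w_i,Y)$ and $V$. The equations of $X$ have degrees $(k,0)$ for $k=1,\dots,N$. The subspace adds $N+1$ equations of degrees at most $(K,4)$. Bézout's bound gives

$$\Delta\le N!\,(N+1)K4^N.$$

For almost every $W$, the roots have $N!$ distinct orderings. The upper volume bound therefore gives

$$N!\int_{\mathbb D}I_i\,dw_i\le\Delta\,\omega_{N+1}4^{N+1}.$$

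Since $(N+1)\omega_{N+1}=\pi\omega_N$, we obtain $\mathbb EI_i\le4K\,16^N\omega_N$. Comparing this with Eq. (14) yields

$$\Pr(\mathcal E\text{ holds and }Y\text{ is not }\gamma\text{-rigid})\le C^N\gamma^2.$$

Take $\gamma=C_2^{-N}$ with $C_2$ large enough to make this at most $2^{-N-1}$. □

### A.2 Proof of Lemma 2

*Proof.* Constants here may depend on $R$ and $C_0$. Write points of the path as $a+\varepsilon Y$, and put $\tau'=\tau\varepsilon^{-K-4}$.

We first pass from coefficients to moments. Consider a point of the path with $\|Y-Y_0\|\le1$. Let $G(x)=\prod_j(1-y_jx)$, define $G_0$ in the same way from $Y_0$, and put $A=G-G_0$. The coefficient of $(u-a)^{N-n}$ in $P_{\hat Z}-P_{\hat Z_0}$ is $\varepsilon^n$ times the coefficient of $x^n$ in $A$. By Eq. (5) and Cauchy's estimate, the coefficients of $A$ up to order $K+4$ are at most $\tau'$. Moreover,

$$\sum_{n\ge1}\big(p_n(Y)-p_n(Y_0)\big)x^{n-1}=\frac{G_0'}{G_0}-\frac{G'}G=\frac{AG_0'-A'G_0}{GG_0}.$$

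Cauchy's estimate on $|x|=1/(2R+2)$ bounds the Taylor coefficients of $G_0$, $G_0'$ and $1/(GG_0)$ up to order $N$ by $C^N$. Since $K+4\le N$,

$$|p_n(Y)-p_n(Y_0)|\le C^N\tau'\qquad(1\le n\le K+4). \tag{15}$$

For unit vectors $V$, the map $r(\cdot,V)$ is $C^N$-Lipschitz on the unit ball around $Y_0$. So there is $\eta=C^{-N}\le1/2$ such that every $Y$ within distance $\eta$ of $Y_0$ is $\frac12C_0^{-N}$-rigid. Stop the rescaled path when it first reaches distance $\eta$.

Write one of its segments as $Y+tsV$, with $t\in[0,1]$, $\|V\|=1$ and length $s\le1$. A polynomial of degree $n$ that is bounded by one on $[0,1]$ has coefficients at most $C^n$. Apply this to $t\mapsto p_{k+b}(Y+tsV)-p_{k+b}(Y_0)$. Eqs. (3) and (15) give

$$s^b\Big|\sum_jy_j^kv_j^b\Big|\le C^N\tau'\qquad(0\le k\le K,\ 1\le b\le4).$$

Rigidity now implies $s^4\le C^N\tau'$. Covering distance $\eta$ thus takes at least $C^{-N}(\tau')^{-1/4}$ steps. □

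### A.3 Proof of Proposition 1

*Proof.* Let $\mu(Q)=\max_{|u|\le2}|Q(u)|$, and choose $T$ maximizing $\mu/\nu$. After rescaling $T$ and $\nu$, we may assume that $\mu\le\nu$ and $\mu(T)=\nu(T)=1$.

If $\alpha_l$ are the roots of $T$, then

$$|T(a)|^{-1}\le\prod_l\frac{2+|\alpha_l|}{|a-\alpha_l|}\le\prod_l\Big(1+\frac3{|a-\alpha_l|}\Big).$$

There are fewer than $N$ factors, each with mean at most $7$. Hölder's inequality gives $\mathbb E|T(a)|^{-1/N}\le7$. Hence $|T(a)|\ge1400^{-N}$ with probability at least $0.995$. Fix such an $a$.

Write $Z=a+\varepsilon W$ and set

$$S(x)=3^N\,\frac{T(a+\varepsilon x)}{|T(a)|},\qquad R=4202,\qquad\varepsilon_0=1/R.$$

On $|x|=R$ we have $|S|\le4200^N<|P_W|$ for every $W\in\mathbb D^N$. By Rouché's theorem, the roots $Y_0$ of $P_W+S$ lie in $R\mathbb D$. By Lemma 1, they are $C^{-N}$-rigid with probability at least $1-2^{-N}$. The two events hold together with probability at least $0.99$.

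Take $\hat Z_0=a+\varepsilon Y_0$. Since $|P_{Y_0}(0)|\ge3^N-1\ge2^N$, the points of $Y_0$ have mean modulus at least $2$. Those of $W$ have modulus at most $1$. This proves the first assertion.

Finally, $P_{\hat Z_0}-P_Z=(3\varepsilon)^NT/|T(a)|$, so the initial loss is at most $(4200\varepsilon)^N$. On any path as in the statement,

$$\mu(P_{\hat Z}-P_{\hat Z_0})\le\nu(P_{\hat Z}-P_Z)+\nu(P_Z-P_{\hat Z_0})\le(C\varepsilon)^N.$$

The disc $|u-a|\le1$ lies in $2\mathbb D$, so Lemma 2 applies with $\tau=(C\varepsilon)^N$. Since $K+4\le N/3+5$, it gives Eq. (6). □

### A.4 Proof of Proposition 2

*Proof.* For $|u|\ge1/4$ and small $\varepsilon$, define

$$\psi(u)=u\exp\Big(\frac1N\sum_j\log(1-\hat z_{0,j}/u)\Big).$$

Then $\psi^N=P_{\hat Z_0}$ and $|\psi(u)-u|\le C\varepsilon$. By Cauchy's estimate, $|\psi'-1|\le C\varepsilon$ on $|u|\ge1/2$.

For each $N$-th root of unity $\zeta$, Rouché's theorem gives a solution of $\psi(z)=\zeta$ within $C\varepsilon$ of $\zeta$. These $N$ solutions are the target points. If two were closer than $1/N$, their images would be closer than $2/N$. This is impossible, because the roots of unity are $4/N$-separated. Also,

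$$|P_Z'(z_i)|=N|\psi'(z_i)|=N(1+O(\varepsilon)). \tag{16}$$

The Hessian has eigenvalues $\frac2N|P_Z'(z_i)|^2$ (Anonymous, n.d., Proposition 3), which proves the first assertion.

Now suppose $\|\hat Z-\hat Z_0\|\le\varepsilon$ and $L(\hat Z,Z)^2\le1+\varepsilon^N$. Then $|P_{\hat Z}(\hat z_{0,j})|\le(3\varepsilon)^N$ for all $j$. Eq. (8) gives $\|Q\|_Z^2\le3(3\varepsilon)^N$. By Eq. (16) and Lagrange interpolation on $Z$,

$$\max_{|u|\le1}|Q(u)|\le C^N\varepsilon^{N/2}.$$

By Lemma 1 with $S=0$, the tuple $\hat Z_0/\varepsilon$ is $C^{-N}$-rigid with probability at least $1-2^{-N}$. Lemma 2 then gives at least $C^{-N}\varepsilon^{(K+4-N/2)/4}$ steps. Since $K+4\le N/3+5$, this proves Eq. (9). □

### A.5 Proof of Proposition 3

The proof makes the interpolation argument of Anonymous (n.d.) quantitative. As in the path-following analysis of Smale (1981), we keep away from critical values.

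*Proof.* We write $H$ for positive quantities bounded by $\delta^{-CN}$. Let $\ell=L_U(\hat Z_0,Z)\le2\cdot4^N$, and assume $\ell>0$. Put $Q=(P_{\hat Z_0}-P_Z)/\ell$. Then $\|Q\|_U=1$, and interpolation on $U$ bounds the coefficients of $Q$ by $H$. For $s\in\mathbb C$, the roots of $P_Z+sQ$ have loss exactly $|s|$.

**Locating the roots.** Apply Rouché's theorem on circles of radius $\delta/3$ around the points of $Z$ and of $\hat Z_0$. This gives $\rho=\delta^{CN}$ such that the roots are simple and lie in $3\mathbb D$ whenever $|s|\le\rho$ or $|s-\ell|\le\rho$.

If $|s|\le2\ell$, a root $u$ with $|u|>2$ satisfies

$$\frac12\le\left|\frac{P_{\hat Z_0}(u)}{P_Z(u)}-1\right|\le\Big(1+\frac4{|u|-2}\Big)^N-1.$$

So all roots have modulus at most $CN$ when $|s|\le\max(2\ell,\rho)$.

**Choosing a curve.** The discriminant of $P_Z+sQ$ has at most $2N-2$ zeros in $s$, all at distance at least $\rho$ from $0$ and $\ell$. Join $\ell$ to $0$ by two segments through $\ell/2+i\beta\ell$, where $0\le\beta\le1/4$.

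Put $\kappa=\rho/(40N)$. Each zero lies within $\kappa$ of this curve for a set of $\beta$ of measure at most $4\kappa/\rho$. We can therefore choose $\beta$ so that the curve stays at distance at least $\kappa$ from every zero.

Parametrize the curve by arc length as $s(x)$. A direct computation gives $\frac{d}{dx}|s|\le-1/3$ on both segments. The roots continue along it as a tuple $Y(s)$ that starts at $\hat Z_0$. They are holomorphic and bounded by $CN$ on a disc of radius $\kappa$ around each point of the curve. Cauchy's estimate gives $\|Y'(s)\|\le H$.

**Straightening the steps.** Divide both segments into pieces of length at most $\eta$. Let $\tilde Y(x)$ interpolate the roots linearly between the division points, and set

$$E(x)=P_{\tilde Y(x)}-P_Z-s(x)Q.$$

On the polydisc of radius $CN$, the second derivatives of $Y\mapsto P_Y$ are bounded by $H$ in the norm $\|\cdot\|_U$. Hence $\|E''\|_U\le H$ on each piece. Fix this value of $H$.

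Since $E$ vanishes at both ends of each piece, $\|E'\|_U\le H\eta$. The arc length remaining after $x$ is at most $3|s(x)|$, so $\|E(x)\|_U\le3H\eta|s(x)|$. Consequently,

$$\frac12\frac{d}{dx}L_U(\tilde Y,Z)^2=\mathrm{Re}\,\langle sQ+E,\ s'Q+E'\rangle_U\le|s|\Big(-\frac13+4H\eta+3H^2\eta^2\Big).$$

For $\eta=1/(20H)$, this is negative until the target is reached. The path has at most $2\ell/\eta+2\le\delta^{-CN}$ steps. □
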